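# How Much Can Dynamic Backup Workers Gain over a Fixed Deadline? A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based training can protect itself against stragglers by ending each iteration at a threshold and averaging only among the workers that have finished. The threshold may be a fixed deadline, or it may be chosen dynamically as workers report in. We determine the largest possible advantage of the dynamic choice when computation times are independent and identically distributed. Let $\rho$ be the ratio of the median computation time to the smallest possible one. On every network, and however heavy the straggler tail, a dynamic rule connects the network at most $O(\rho^{1/3})$ times faster than the best fixed deadline. For the speed of Metropolis consensus, the factor is $O(\rho^{1/3}\log^{2/3}(2\rho))$. Both bounds are attained, including the logarithm. We also determine, up to an absolute constant, the time that any fixed deadline needs to connect any network.

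## 1 Introduction

In consensus-based distributed optimization, each worker alternates between a local gradient step and an averaging step with its neighbors. If every iteration waits for every worker, the slowest machine sets the pace.

Xiong, Yan, Singh and Li [1] address this with *dynamic backup workers*. Iteration $k$ ends at a threshold $\theta(k)$, and a link is used only if both endpoints have finished by then. They pose the problem of minimizing the sum of the thresholds while keeping the union of the used links connected. They describe this problem as hard and propose a rule, DTUR, that waits for one new link in each iteration.

**Dynamic versus Fixed Thresholds.** The benchmark in [1] is full participation. That comparison combines two effects: dropping stragglers, and deciding dynamically when to drop them. A fixed deadline already has the first effect and needs no network-wide termination signal. How large can the second effect be?

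For a single task, a fixed cutoff is optimal [2]. A link, however, needs two workers in the same iteration, so a rule can wait longer once it sees that one of them has finished. Different parts of a network may also prefer different thresholds. One might therefore expect the advantage to grow with the size of the network or the severity of straggling. We show that it is bounded in terms of the faster half of the computation times alone.

**Main Contribution.** First, we give a formula, tight up to absolute constants, for the time a fixed deadline needs to connect an arbitrary graph (Theorem 1).

Second, we bound the advantage of every dynamic rule, including centralized rules that know the distribution. It is $O(\rho^{1/3})$ for connectivity, and $O(\rho^{1/4})$ on graphs of bounded average degree (Theorem 2). For consensus it is $O(\rho^{1/3}\log^{2/3}(2\rho))$, against a deadline that does not depend on the graph (Theorem 3).

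Third, we construct networks and dynamic rules that attain all three bounds (Theorem 4).

**Related Work.** Fixed deadlines are used for decentralized SGD in [3]. Adaptive numbers of backup workers are studied for parameter servers in [4, 5]. The follow-up [6] to [1] lets slow workers continue across iterations, and [7] gives near-optimal time complexities for asynchronous methods under bounds on computation and communication times. To our knowledge, none of these compares all dynamic thresholds with the best fixed one.

The closest idea comes from restart theory. Luby, Sinclair and Zuckerman [2] charge success probability to time spent, and our Lemma 1 extends that accounting to several workers. Streeter [8] characterizes optimal restarts when a run produces intermediate observations. There, a run either succeeds or fails. Here, progress accumulates over a network, and we quantify the gap to a fixed cutoff.

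A fixed deadline produces a union of random induced subgraphs. On the complete graph this is a random intersection graph, whose connectivity threshold is known sharply [9]. On general graphs, [10] gives existentially optimal bounds for one vertex sample. Theorem 1 treats repeated samples and is tight for each graph. Its upper bound uses the strong-component decomposition of Benczúr and Karger [11]. Measuring consensus through an expected averaging matrix follows [12].

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\Phi(n)=\sum_{r=1}^n1/r$, with $\Phi(0)=0$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2$.

## 2 Background and Problem Formulation

### 2.1 Consensus with Thresholds

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph with $N\ge2$ workers, degrees $d_j$ and average degree $\bar d$. We use the model of [1, Section 4]. All workers start iteration $k$ together, worker $j$ needs time $t_j(k)$, and communication time is neglected. At the threshold $\theta(k)$, unfinished work is abandoned. The links *established* in the iteration are
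$$\mathcal E_k=\{ij\in\mathcal E:\ t_i(k)\vee t_j(k)\le\theta(k)\}.$$

Let $n_j$ be the degree of $j$ in $\mathcal E_k$. The Metropolis matrix $\mathbf P(k)$ has entries $P_{ij}=1/(1+n_i\vee n_j)$ on established links and zeros elsewhere off the diagonal. Its diagonal makes each row sum to one.

### 2.2 Two Measures of Wall-Clock Time

An *epoch* ends at the first $K$ for which $(\mathcal N,\mathcal E_1\cup\dots\cup\mathcal E_K)$ is connected. Its duration is $\sum_{k\le K}\theta(k)$. This is the per-epoch objective of [1], except that we prescribe neither the spanning set of links nor the number of iterations. Let $T(u)$ be the expected duration under the fixed deadline $\theta(k)\equiv u$. Let $T_{\rm fix}=\inf_uT(u)$, and let $T_{\rm dyn}$ be the infimum over all rules.

Connectivity ignores the weights, so we also consider lazy averaging,
$$\mathbf x(k)=\tfrac12(\mathbf I+\mathbf P(k))\,\mathbf x(k-1),\qquad \mathbf x(0)\perp\mathbf 1,\quad \|\mathbf x(0)\|=1 .$$
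The *halving time* of a rule is the supremum over $\mathbf x(0)$ of the expected wall-clock time until $\|\mathbf x(k)\|\le1/2$. Let $A_{\rm fix}$ and $A_{\rm dyn}$ be its infima over fixed deadlines and over all rules. A dynamic rule may inspect $\mathbf x$.

## 3 Speedup Analysis

This section bounds $T_{\rm fix}/T_{\rm dyn}$ and $A_{\rm fix}/A_{\rm dyn}$. Complete proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1 (Identical Workers).** The times $t_j(k)$ are independent over $j$ and $k$. They take values in $[1,\infty]$ and have a common distribution function $F$, with $F(u)>0$ for some finite $u$.

**Assumption 2 (Causal Thresholds).** Given earlier iterations and the rule's private randomness, $\theta(k)$ is a measurable, almost surely finite function of the current times. Whether $\theta(k)\le u$ is determined by which workers have finished by time $u$, and when.

The lower bound $1$ sets the unit of time. An iteration shorter than $1$ produces neither links nor information, so we take $\theta(k)\ge1$. No moment condition is imposed, and a worker may never finish. We write
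$$H(u)=-\log(1-F(u)),\qquad \rho=\inf\{u:F(u)\ge1/2\}$$
for the cumulative hazard and the median.

### 3.2 Main Results

#### 3.2.1 Speedup in terms of Connectivity

For a partition $\Pi$ of the workers, let $e(\Pi)$ be the number of links between different classes. Define
$$\kappa=\max_{|\Pi|\ge2}\frac{|\Pi|\log|\Pi|}{e(\Pi)} .$$
If $\mathcal G$ has edge connectivity $\ell$, then $e(\Pi)\ge\ell|\Pi|/2$. Together with the partition into singletons, this gives
$$\frac{2\log N}{\bar d}\le\kappa\le\frac{2\log N}{\ell}.\tag{1}$$

**Theorem 1.** *Under Assumption 1, every deadline $u\ge1$ satisfies*
$$T(u)\asymp\Psi(u):=u\left(1+\frac{\log N}{H(u)}+\frac{\kappa}{H(u)^2}\right).$$

*Proof Sketch.* For the upper bound, we decompose the graph by edge connectivity and merge components at all scales simultaneously. The lower bound is a special case of our lower bound for dynamic rules. See Appendix A.1. $\square$

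**Remark 1.** The second term pays for every worker to finish once. The third pays for neighbors to finish together across bottlenecks. Edge connectivity alone does not determine it: a path has $\kappa\asymp\log N$, while two equal cliques joined by one link have $\kappa\asymp1$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$T_{\rm fix}\le C\min\{\rho^{1/3},(\bar d\rho)^{1/4}\}\,T_{\rm dyn}.$$
*Moreover, even if $\rho=\infty$,*
$$T_{\rm fix}\le C\,T_{\rm dyn}\Big(1+\sqrt{T_{\rm dyn}/\log N}\Big).$$

*Proof Sketch.* Two rates constrain every rule: a rate $\alpha$ at which a given worker can finish, and a rate $\beta$ at which a given link can be established. We show that the epoch needs time at least $c\log N/\alpha$ and at least $c\kappa/\beta$. The second bound is the delicate one, because one finishing worker can establish many links and a rule can select for such iterations. The deadlines that attain $\alpha$ and $\beta$ lose factors of order $1+\beta/\alpha^2$ and $\alpha/\beta$, respectively. Comparing them with the deadline $\rho$ gives the result. See Appendix A.2. $\square$

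**Corollary 1.** *If $\rho<\infty$, then on every network $T_{\rm dyn}$ equals $\inf_{u\ge1}u\,(1+\log N/H(u))$ up to factors depending only on $\rho$.*

**Remark 2.** When a typical computation takes a bounded multiple of the fastest time, Corollary 1 solves the epoch problem up to a constant, and the topology drops out. An epoch of DTUR has at least $N-1$ iterations by design, so it lasts at least $N-1$. The fixed deadline $\rho$ connects any network in expected time $O(\rho\log N)$.

#### 3.2.2 Speedup in terms of Consensus

For a one-iteration threshold $\theta$ with finite mean, define the spectral gap per unit time by
$$\gamma(\theta)=\frac{\lambda_2(\mathbf I-\mathbb E\mathbf P)}{\mathbb E\theta}.$$
Let $w_{ij}(u)$ be the value of $\mathbb EP_{ij}$ under the deadline $u$, and put $g(\rho)=(\rho\log^2(2\rho))^{1/3}$.

**Theorem 3.** *Under Assumptions 1 and 2 with $\rho<\infty$, there is a deadline $u^*$, depending only on $F$, such that for every graph, every link $ij$ and every threshold $\theta$,*
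$$\frac{\mathbb EP_{ij}}{\mathbb E\theta}\le Cg(\rho)\,\frac{w_{ij}(u^*)}{u^*}.$$
*In particular, $\gamma(\theta)\le Cg(\rho)\gamma(u^*)$.*

*Proof Sketch.* A link with larger endpoint degree $d$ gains weight at rate at most $C\min\{\beta,\alpha\log(2\rho)/d\}$. The logarithm appears because a rule can stop just as the link is established, before other neighbors dilute its weight. We then balance two deadlines as in Theorem 2. See Appendix A.3. $\square$

**Corollary 2.** *Under the same assumptions, $A_{\rm fix}\le Cg(\rho)A_{\rm dyn}$.*

**Remark 3.** Corollary 2 covers rules that change between iterations and look at the values being averaged. One deadline competes with all such rules on all graphs.

## 4 Threshold Selection

### 4.1 A Balanced Deadline

The deadline in Theorem 3 is computed as follows. Both maxima exist because $F$ is bounded, nondecreasing and right-continuous.

> **Algorithm 1: Balanced Deadline**
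>
> **Input:** the distribution function $F$.
> 1. Let $u_1$ maximize $F(u)/u$ over $u\ge1$, with value $\alpha$.
> 2. Let $u_2$ maximize $F(u)/u$ over $u\ge1/(2\alpha)$, with value $\beta$.
> 3. Set $\Lambda=2+\log(2\rho)$. Return $u^*=u_1$ if $\beta^2\le\Lambda\alpha^3$, and $u^*=u_2$ otherwise.

### 4.2 Dynamic Rules That Attain the Bounds

The basic dynamic device is the *two-stage threshold* for a worker $i$ and a length $v$. It ends the iteration at time $1$ unless $i$ has already finished, and in that case it waits until time $v$. Long waits are then spent only on iterations in which one endpoint is ready.

**Theorem 4.** *For each statement below, there are distributions with arbitrarily large finite median $\rho$ for which it holds.*

*(a) On some graph with $O(\rho)$ workers, $T_{\rm fix}\ge c\rho^{1/3}T_{\rm dyn}$.*

*(b) On every star, $T_{\rm fix}\ge c\rho^{1/4}T_{\rm dyn}$.*

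*(c) On some tree with $O(\rho)$ workers, $\sup_\theta\gamma(\theta)\ge cg(\rho)\sup_u\gamma(u)$ and $A_{\rm fix}\ge cg(\rho)A_{\rm dyn}$.*

*Proof Sketch.* In (b), we apply a two-stage threshold at the center. In (a) and (c), the network has two bottlenecks that prefer different deadlines, and the rule serves them separately. See Appendix A.4. $\square$

**Remark 4.** All three distributions have exponential tails. The gain comes from rare, unusually fast computations.

## 5 Conclusions

For identical workers, we determined the worst-case advantage of dynamic thresholds over a fixed deadline. It has order $\rho^{1/3}$ for connectivity and $\rho^{1/3}\log^{2/3}(2\rho)$ for consensus. These results measure how quickly the network mixes information; we do not analyze the training loss.

Identical distributions are needed for these exponents. On a single link, let one worker always take time $\sqrt\rho$, and let the other take time $1$ with probability $\rho^{-1/2}$ and time $\rho$ otherwise. Every deadline then needs expected time at least $\rho$, while a two-stage threshold needs at most $2\sqrt\rho$.

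## A Proofs of Main Results

Lemmas 1–4 are stated and proved in Appendix A.6. Their proofs do not use the theorems.

### A.1 Proof of Theorem 1

Write $p=F(u)$ and $h=H(u)$. The cases $p\in\{0,1\}$ are immediate, so assume $0<p<1$.

*Lower Bound.* Consider the law that equals $1$ with probability $p$ and $\infty$ otherwise. Its expected epoch time under deadline $1$ is $T(u)/u$. It satisfies the hazard conditions of Lemma 3 with $\alpha=h$ and $\beta=h\wedge2h^2$. By Markov's inequality, we may apply that lemma with $\tau=2T(u)/u$. This gives $T(u)/u\ge c\log N/h$ and $T(u)/u\ge c\kappa/h^2$. Also $T(u)\ge u$.

*Upper Bound.* It suffices to find $R\le C\Psi(u)/u$ such that $R$ iterations connect the graph with probability at least $1/2$, since blocks of $R$ iterations are independent.

If $p\ge3/4$, a link fails in one iteration with probability at most $2e^{-h}\le e^{-h/2}$. A union bound over a spanning tree shows that $R=\lceil2\log(2N)/h\rceil$ suffices. Assume from now on that $p<3/4$, so that $p\le h\le2p$.

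Set $\Pi_1=\{\mathcal N\}$. For $\ell=1,2,4,\dots$, obtain $\Pi_{2\ell}$ from $\Pi_\ell$ by repeatedly splitting a class along a cut of its induced subgraph with fewer than $2\ell$ links, until no such cut remains. Each class of $\Pi_\ell$ is a singleton or induces an $\ell$-edge-connected graph. For $\ell\ge N$ all classes are singletons.

Let $m_\ell=|\Pi_\ell|$. Each split leading to $\Pi_\ell$ adds one class and fewer than $\ell$ crossing links. Hence $e(\Pi_\ell)\le\ell m_\ell$, and so
$$m_\ell\le e^{\kappa\ell}.\tag{2}$$

For dyadic $\ell<N$, form an auxiliary graph whose vertices are the classes of $\Pi_{2\ell}$. Its edges are the links established so far that lie inside a class of $\Pi_\ell$. Let $Y_\ell$ be its number of components minus $m_\ell$. If every $Y_\ell$ is zero, downward induction on $\ell$ shows that the established links connect each class of $\Pi_\ell$, and hence connect $\mathcal G$.

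Let $W$ count the links established in one iteration among $\ell$ given links. Two distinct links involve at least three workers, so $\mathbb EW=\ell p^2$ and $\mathbb EW^2\le\ell p^2+\ell^2p^3$. By Cauchy–Schwarz,
$$\mathbb P(W>0)\ge\frac{\ell p^2}{1+\ell p}\ge\tfrac12(\ell p^2\wedge p).$$

At least $Y_\ell$ components are proper parts of a class of $\Pi_\ell$, and each has at least $\ell$ links to the rest of that class. The number of components falls by at least half the number that acquire such a link. After $R$ iterations, therefore,
$$\mathbb EY_\ell\le(m_{2\ell}-1)\exp\!\big(-\tfrac R4(\ell p^2\wedge p)\big).$$

Take $R=\lceil72\max\{\kappa/p^2,\log N/p\}\rceil$. For $\ell\le1/p$, inequality (2) gives
$$\mathbb EY_\ell\le(e^{2\kappa\ell}-1)e^{-18\kappa\ell}\le2\kappa\ell e^{-16\kappa\ell}\le4\int_{\kappa\ell/2}^{\kappa\ell}e^{-16y}\,dy .$$
These terms sum to at most $1/4$. There are at most $N$ other terms, each at most $N^{-17}$. Thus $\sum_\ell\mathbb EY_\ell\le1/2$, as required. $\square$

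### A.2 Proof of Theorem 2

By Theorem 1, $T_{\rm dyn}<\infty$. Put $\tau=3T_{\rm dyn}$. Some rule completes the epoch by time $\tau$ with probability at least $1/2$, and in particular $F(\tau)>0$. If $F(\tau)=1$, then $T_{\rm fix}\le\tau$ and we are done.

Otherwise, replace every computation time above $\tau$ by $\infty$. This changes nothing up to wall-clock time $\tau$, and the new cumulative hazard is $H(u\wedge\tau)$. Let
$$\alpha=\max_{1\le u\le\tau}H(u)/u,\qquad s=1/(2\alpha).$$
Lemma 3, applied with $\beta=\alpha$, gives $\alpha\tau\ge\Phi(N)/2\ge3/4$. Hence $s\le\tau$, and we can define
$$\beta=\max_{s\le u\le\tau}H(u)/u\in(0,\alpha].$$
Both maxima are attained, since $H$ is nondecreasing and right-continuous. Applying Lemma 3 again,
$$\log N\le2\alpha\tau,\qquad\kappa\le C\beta\tau.\tag{3}$$

Let $u_1\in[1,\tau]$ and $u_2\in[s\vee1,\tau]$ be maximizers. By (3),
$$\Psi(u_1)=u_1+\frac{\log N}\alpha+\frac\kappa{\alpha^2u_1}\le C\tau\Big(1+\frac\beta{\alpha^2}\Big),$$
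$$\Psi(u_2)=u_2+\frac{\log N}\beta+\frac\kappa{\beta^2u_2}\le C\tau\,\frac\alpha\beta .$$
A minimum is at most any weighted geometric mean. The weights $(\frac12,\frac12)$ and $(\frac13,\frac23)$ give
$$\min\{\beta/\alpha^2,\ \alpha/\beta\}\le\min\{\alpha^{-1/2},\ \beta^{-1/3}\}.$$

Put $y=\tau/\log N$. By (1) and (3), $1/\alpha\le2y$ and $1/\beta\le C\bar dy$. Theorem 1 now yields
$$T_{\rm fix}/T_{\rm dyn}\le C\big(1+\min\{y^{1/2},(\bar dy)^{1/3}\}\big),$$
which contains the second claim.

If $\rho<\infty$, then $H(\rho)\ge\log2$ and (1) give $\Psi(\rho)\le C\rho\log N$. So also $T_{\rm fix}/T_{\rm dyn}\le C\rho/y$. The first claim follows from
$$\min\{y^{1/2},\rho/y\}\le\rho^{1/3},\qquad\min\{(\bar dy)^{1/3},\rho/y\}\le(\bar d\rho)^{1/4}.\qquad\square$$

### A.3 Proof of Theorem 3

Take $\alpha,\beta,\Lambda$ from Algorithm 1. Then $1/(2\rho)\le\alpha\le1$. It follows that $1/(2\alpha)\le\rho$, so $1/(2\rho)\le\beta\le\alpha$, and Lemma 1 applies. Fix a link $ij$ with $d:=d_i\ge d_j$.

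*Fixed Deadlines.* With $p=F(u)$, we claim
$$\tfrac14\min\{p^2,p/d\}\le w_{ij}(u)\le\min\{p^2,p/d\}.\tag{4}$$
Condition on both endpoints finishing, which has probability $p^2$. The denominator of $P_{ij}$ is at most $n_i+n_j$, whose mean is at most $2+2pd$. Jensen's inequality gives the lower bound. For the upper bound, $n_i$ has law $1+\mathrm{Bin}(d-1,p)$, so $\mathbb E[1/n_i]=(1-(1-p)^d)/(pd)\le 1\wedge\frac1{pd}$.

*Dynamic Thresholds.* We claim
$$\mathbb EP_{ij}\le C\min\{\beta,\Lambda\alpha/d\}\,\mathbb E\theta.\tag{5}$$
The bound with $\beta$ follows from Lemma 1(b). For the other bound, let $Q$ consist of $i$ and its $d$ neighbors. Let $R$ count the members of $Q$ whose time is at most $t_i\vee t_j$. If $ij$ is established, then $P_{ij}\le1/R$.

Order $Q$ by time, breaking ties at random, and let $\tilde R\le R$ be the larger of the ranks of $i$ and $j$. Since $\mathbb P(\tilde R=r)=2(r-1)/(d(d+1))$ and $\theta\ge1$,
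$$\mathbb E[R^{-1};R\le\alpha d]\le\mathbb E[\tilde R^{-1};\tilde R\le\alpha d]\le\frac{2\alpha}d\le\frac{2\alpha}d\,\mathbb E\theta .$$

For $R>\alpha d$, we have $1/R=f(R)$, where $f(r)=1/(r\vee\alpha d)$ is nonincreasing. For each ordering $(v,w)$ of $\{i,j\}$, put $\mathcal A_v=\{t_v\le t_w\wedge\theta\}$. If the link is established, one of these two events occurs. Lemma 1(a) gives $\mathbb P(\mathcal A_v)\le8\alpha\mathbb E\theta$.

Condition on $t_v$ and on the identities and times of all workers that finish strictly before $t_v$. This determines whether $\mathcal A_v$ occurs. On that event, the remaining members of $Q\setminus\{v\}$ include $w$ and are exchangeable. So $R$ stochastically dominates a uniform variable on $\{1,\dots,d\}$, and
$$\mathbb E[f(R);\mathcal A_v]\le\frac{\mathbb P(\mathcal A_v)}d\sum_{r=1}^df(r)\le\frac{8\alpha\,(2+\log(1/\alpha))}d\,\mathbb E\theta .$$
This proves (5).

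*Comparison.* By (4), using $u_1\ge1$ and $u_2\ge1/(2\alpha)$,
$$\frac{w_{ij}(u_1)}{u_1}\ge\frac14\min\Big\{\alpha^2,\frac\alpha d\Big\},\qquad\frac{w_{ij}(u_2)}{u_2}\ge\frac14\min\Big\{\frac{\beta^2}{2\alpha},\frac\beta d\Big\}.$$
Relative to (5), these deadlines lose factors of at most $C\max\{\beta/\alpha^2,\Lambda\}$ and $C\Lambda\alpha/\beta$. Neither factor depends on $d$. The choice made by Algorithm 1 therefore loses at most
$$C\Big(\Lambda+\min\Big\{\frac\beta{\alpha^2},\frac{\Lambda\alpha}\beta\Big\}\Big)\le C\big(\Lambda+(\Lambda^2/\beta)^{1/3}\big)\le Cg(\rho).$$
The statement about $\gamma$ follows from $\mathbf x^\top(\mathbf I-\mathbb E\mathbf P)\mathbf x=\sum_{ij\in\mathcal E}\mathbb EP_{ij}\,(x_i-x_j)^2$. $\square$

### A.4 Proof of Theorem 4

Let $\mu$ be a sufficiently large integer. We specify $H$ on $[1,\infty)$. In all three cases $\rho\asymp\mu$.

*Part (a).* Let $h=\mu^{-2/3}$ and $H(u)=\max\{h,u/\mu\}$. Take two cliques of size $\mu$. Join one worker $i$ of the first clique to $b=\lceil\mu^{1/3}/\log\mu\rceil$ workers of the second. Then $\kappa\ge1/b$.

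For $u\le h\mu$ we have $\Psi(u)\ge1/(bh^2)\ge c\mu\log\mu$. For $u\ge h\mu$ we have $\Psi(u)\ge\mu\log N$. Hence $T_{\rm fix}\ge c\mu\log\mu$.

The dynamic rule first uses deadline $1$ until each clique is internally connected. By (1) and Theorem 1, applied to each clique, this takes expected time at most $C\mu^{2/3}\log\mu$. It then repeats the two-stage threshold for $i$ with length $1/h$. Each such iteration has mean length at most $2$. Since $H(1/h)=\mu^{-1/3}$, it joins the cliques with probability
$$(1-e^{-h})\big(1-e^{-b\mu^{-1/3}}\big)\ge ch/\log\mu .$$
By Wald's identity, $T_{\rm dyn}\le C\mu^{2/3}\log\mu$.

*Part (b).* Let $H(u)=\max\{\sqrt{u/\mu},u/\mu\}$. A star has $\kappa\ge\log N$ by (1). We have $u/H(u)^2=\mu$ for $u\le\mu$, and $u/H(u)=\mu$ for $u\ge\mu$. Hence $T_{\rm fix}\ge c\mu\log N$.

Repeat the two-stage threshold for the center with length $\sqrt\mu$. An iteration has mean length at most $2$ and enters its second stage with probability at least $\frac12\mu^{-1/2}$. In a second stage, each leaf independently fails to finish with probability $\exp(-\mu^{-1/4})$. The number of second stages needed is thus distributed as the ceiling of the maximum of $N-1$ independent exponentials with mean $\mu^{1/4}$. Its expectation is at most $1+\mu^{1/4}\Phi(N)$. By Wald's identity, $T_{\rm dyn}\le C\mu^{3/4}\log N$.

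*Part (c).* Let $H(u)=\max\{h,u/\mu\}$, and set
$$h=(\mu^2\log\mu)^{-1/3},\qquad G=(\mu\log^2\mu)^{1/3},\qquad n=\lceil\mu/G\rceil .$$
Then $h\mu\log\mu=G$, $h^2\mu=1/G$ and $\sqrt\mu\le n\le\mu$. The tree has a center $i$, with $\mu-1$ leaves and a path $j_1,\dots,j_n$ attached to it. The path is attached at $j=j_1$.

Consider a deadline $u$ and put $p=F(u)$. We bound $\lambda_2$ by (4) and two test vectors.

- The indicator of the path has energy at most $p/\mu$ and squared distance at least $n/2$ from the constant vectors. So $\lambda_2\le2p/(\mu n)$.
- The vector equal to $r-1$ at $j_r$ and zero elsewhere has energy at most $np^2$ and squared distance at least $cn^3$ from the constant vectors. So $\lambda_2\le Cp^2/n^2$.

For $u\ge h\mu$, use the first bound and $p\le u/\mu$. For $u\le h\mu$, use the second and $p\le h$. In both cases
$$\gamma(u)\le C/(\mu^2n).\tag{6}$$

Define a dynamic threshold as follows. With probability $1/\mu$, use the deadline $\mu$. Otherwise, stop at time $1$ if $t_i>1$, and at time $t_j\wedge(1/h)$ if $t_i=1$. Then $\mathbb E\theta\le3$. By (4), the first option gives each of the $\mu-1$ links from $i$ to its leaves expected weight at least $c/\mu^2$. It gives each link inside the path expected weight at least $c/\mu$.

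Under the second option, condition on $t_i=1$ and $t_j=x\in(h\mu,1/h]$. The denominator of $P_{ij}$ is at most $n_i+2$, whose mean is at most $3+\mu F(x)\le4x$. On this interval the density of $t_j$ is at least $1/(e\mu)$. Jensen's inequality gives
$$\mathbb EP_{ij}\ge\frac{ch}\mu\int_{h\mu}^{1/h}\frac{dx}x=\frac{ch\log G}\mu\ge\frac{cG}{\mu^2}\ge\frac c{\mu n}.$$

For a vector $\mathbf x$, let $E=\mathbf x^\top(\mathbf I-\mathbb E\mathbf P)\mathbf x$. The sum of $(x_v-x_i)^2$ over the leaves adjacent to $i$ is at most $C\mu^2E$. By Cauchy–Schwarz along the path, each path vertex has $(x_v-x_i)^2\le C\mu nE$. Thus $\sum_v(x_v-x_i)^2\le C\mu n^2E$, and $\gamma(\theta)\ge c/(\mu n^2)$.

This exceeds the bound (6) by a factor of at least $c\mu/n\ge cg(\rho)$. Lemma 4 gives the same separation for halving times. $\square$

### A.5 Proof of Corollaries

**Proof of Corollary 1.** Let $\Gamma(u)=u(1+\log N/H(u))\le\Psi(u)$. For $u\ge\rho$, inequality (1) gives $\Psi(u)\le C\Gamma(u)$. For $u<\rho$, we have $\Gamma(u)\ge\log N$, so $\Psi(\rho)\le C\rho\,\Gamma(u)$. Now apply Theorems 1 and 2. $\square$

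**Proof of Corollary 2.** Let $\mathbf f\perp\mathbf 1$ be a unit eigenvector for $\lambda_2$ under the deadline $u^*$. Apply Theorem 3 to each iteration, conditionally on the past. Every rule then satisfies the hypothesis of Lemma 4(b) with $a=Cg(\rho)\gamma(u^*)$. Hence $A_{\rm dyn}\ge c/(g(\rho)\gamma(u^*))$, while Lemma 4(a) gives $A_{\rm fix}\le8/\gamma(u^*)$. $\square$

### A.6 Auxiliary Lemmas

Lemmas 1 and 2 concern one iteration, conditionally on the past and on the rule's private randomness. They do not require $\theta\ge1$. For a nonempty set $S$ of workers, write $t_S=\min_{v\in S}t_v$.

**Lemma 1.** *Let $0<\beta\le\alpha$ and $s=1/(2\alpha)$. Suppose that $F(u)\le\alpha u$ for all $u\ge0$ and $F(u)\le\beta u$ for all $u\ge s$. Then every threshold satisfies the following.*

*(a) For $v\in S$ and numbers $u_w\in[0,\infty]$,*
$$\mathbb P\big(t_v=t_S\le\theta,\ t_w\le u_w\text{ for all }w\in S\setminus\{v\}\big)\le2^{|S|+1}\alpha\,\mathbb E\theta\prod_{w\in S\setminus\{v\}}\mathbb P(t_w\le u_w).$$

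*(b) For distinct workers $i,j$, we have $\mathbb P(t_i\vee t_j\le\theta)\le16\beta\,\mathbb E\theta$.*

*Proof.* Let $\theta_S\in[0,\infty]$ be the threshold obtained when the times in $S$ are replaced by $\infty$. It is independent of those times. The replacement changes no observation before $t_S$, so
$$\theta\wedge t_S=\theta_S\wedge t_S.\tag{7}$$
Restricting to the event $t_S>u$ gives
$$\mathbb E\theta\ge(1-F(u))^{|S|}\,\mathbb E[\theta_S\wedge u].\tag{8}$$

By (7), the event in (a) implies $t_v\le\theta_S$. This last event is independent of the other times in $S$. Since $F(s)\le1/2$, inequality (8) bounds its probability by
$$\mathbb E[1\wedge\alpha\theta_S]\le2\alpha\,\mathbb E[\theta_S\wedge s]\le2^{|S|+1}\alpha\,\mathbb E\theta .$$
This proves (a).

For (b), part (a) gives $\mathbb P(t_i\vee t_j\le\theta\wedge s)\le16\alpha F(s)\mathbb E\theta\le8\beta\mathbb E\theta$. Next put $b=1/(2\beta)\ge s$, so that $F(b)\le1/2$. By (7) and (8),
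$$\mathbb P(s<t_j\le\theta)\le\mathbb E[1\wedge\beta\theta_{\{j\}}]\le2\beta\,\mathbb E[\theta_{\{j\}}\wedge b]\le4\beta\,\mathbb E\theta .$$
The same holds for $i$. Adding the three bounds proves (b). $\square$

The next lemma is a stopped version of the usual coupon-collector calculation.

**Lemma 2.** *Fix disjoint sets of at most $D$ workers each. Let $n(u)$ count the sets in which nobody has finished by time $u$. If $\sigma\le\theta\le\tau$ are stopping times, where $\tau$ is a constant with $H(\tau)<\infty$, then*
$$\mathbb E[\Phi(n(\sigma))-\Phi(n(\theta))]\le D\,\mathbb E[H(\theta)-H(\sigma)].$$

*Proof.* Give $n$ items independent unit exponential lifetimes. When $r\ge1$ remain, the next loss occurs at rate $r$ and lowers $\Phi$ by $1/r$. Hence $\mathbb E\,\Phi(\mathrm{Bin}(n,e^{-z}))\ge\Phi(n)-z$.

Given the observations up to $u$, the sets counted by $n(u)$ survive to time $v>u$ independently, each with probability at least $e^{-D(H(v)-H(u))}$. So $\Phi(n(u))+DH(u)$ is a bounded right-continuous submartingale on $[0,\tau]$. Optional stopping gives the claim. $\square$

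**Lemma 3.** *Let $0<\beta\le\alpha$ and $s=1/(2\alpha)$. Suppose that $H(u)\le\alpha u$ for all $u\ge0$ and $H(u)\le\beta u$ for all $u\ge s$. If some rule completes the epoch by time $\tau$ with probability at least $1/2$, then*
$$\alpha\tau\ge\Phi(N)/2\qquad\text{and}\qquad\beta\tau\ge c\kappa .$$

*Proof.* Stop the process at wall-clock time $\tau$, shortening the last iteration if necessary. There are at most $\tau+1$ iterations, and their thresholds sum to at most $\tau$. Since $F\le H$, Lemma 1 applies.

*Step 1: workers.* Apply Lemma 2 with $\sigma=0$ to the workers that have not yet finished in any iteration, viewed as singletons. In one iteration, $\Phi$ of their number falls by at most $\alpha\mathbb E\theta$ in conditional expectation. With probability at least $1/2$, it falls from $\Phi(N)$ to $0$ by time $\tau$. This proves the first inequality.

*Step 2: reduction to one iteration.* Let $\Pi$ attain $\kappa$, and put
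$$m=|\Pi|,\qquad D=4e(\Pi)/m,\qquad\delta=D\beta .$$
It suffices to show $\delta\tau\ge c\log m$. If $\delta s\ge1/64$, then $\delta\ge\alpha/32$ and Step 1 gives this. Assume therefore that $\delta s<1/64$.

Call a class *light* if it has at most $D$ boundary links. At least $m/2$ classes are light. Call a class *isolated* until one of its boundary links is established. Condition on the past at the start of an iteration with $X\ge1$ isolated light classes. Let $J$ of them cease to be isolated in this iteration, and put $Z=\Phi(X)-\Phi(X-J)$. We will prove
$$\mathbb EZ\le C\delta\,\mathbb E\theta.\tag{9}$$
Summing (9) over iterations, as in Step 1, gives $C\delta\tau\ge\frac12\Phi(\lceil m/2\rceil)\ge\frac14\log m$, which is what we need.

By Lemma 1(b),
$$\mathbb E[J/X]\le16\delta\,\mathbb E\theta.\tag{10}$$
Since $Z\le J$, this proves (9) for $X\le20$. Assume $X>20$.

*Step 3: a pointwise bound.* For each of the $X$ classes, take the set of its workers that lie on a boundary link. These sets are disjoint and have size at most $D$. Define $n(u)$ for them as in Lemma 2, so that $X-J\ge n(\theta)$. Put $U=X/\delta\ge s$ and
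$$\mathcal B=\{\theta\le U,\ \ J\ge1,\ \ n(\theta\wedge s)<X/2\}.$$
We claim
$$Z\le\delta\theta+X\mathbf 1_{\mathcal B}+\frac{2J}X+\big[\Phi(n(\theta\wedge s))-\Phi(n(\theta))\big].\tag{11}$$
All four terms are nonnegative. If $\theta>U$ or $\mathcal B$ occurs, use $Z\le X$. If $J\le X/2$, use $Z\le J/(X-J+1)\le2J/X$. In the remaining case $J>X/2$ and $n(\theta\wedge s)\ge X/2$, so
$$\Phi(X)-\Phi(n(\theta\wedge s))\le1\le2J/X .$$
Together with $X-J\ge n(\theta)$, this proves (11).

By Lemma 2, the bracket in (11) has expectation at most $D\,\mathbb E[H(\theta);\theta>s]\le\delta\mathbb E\theta$. In view of (10), it remains to bound $X\mathbb P(\mathcal B)$.

*Step 4: many early finishers are expensive.* Let $q=\lceil X/4\rceil$, so that $2\le q\le X/2-2$. On $\mathcal B$, some boundary link $ij$ of the $X$ classes has $t_i\vee t_j\le U$. In addition, $q$ of the sets contain neither $i$ nor $j$ and each contain a worker that finishes by $\theta\wedge s$. There are at most $XD\cdot2^XD^q$ choices of the link and these workers.

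Fix one choice, and let $S$ consist of its $q+2$ workers. Apply Lemma 1(a) to each possible first finisher in $S$. Since $F(s)\le F(U)$, this choice occurs with probability at most
$$(q+2)\,2^{q+3}\alpha\,F(s)^{q-1}F(U)^2\,\mathbb E\theta .$$
Now
$$DF(U)\le\delta U=X,\qquad DF(s)\le\delta s<1/64,\qquad\alpha DF(s)\le\delta/2 .$$
Using $X\le4q$, we obtain
$$X\mathbb P(\mathcal B)\le X^42^X(q+2)\,2^{q+2}\,64^{-(q-2)}\,\delta\,\mathbb E\theta\le(4q)^4(q+2)\,2^{14-q}\,\delta\,\mathbb E\theta\le C\delta\,\mathbb E\theta .$$
This proves (9) and the lemma. $\square$

Part (a) of the last lemma is the standard mean-square argument of [12].

**Lemma 4.** *Write $\mathbf L_k=\mathbf I-\mathbf P(k)$.*

*(a) Independent repetition of a threshold $\theta$ with $\gamma(\theta)>0$ has halving time at most $8/\gamma(\theta)$.*

*(b) Suppose a rule is started from a unit vector $\mathbf f\perp\mathbf 1$, and $\mathbb E[\mathbf f^\top\mathbf L_k\mathbf f\mid\text{past}]\le a\,\mathbb E[\theta(k)\mid\text{past}]$ for all $k$. Then its halving time is at least $1/(2a)$. In particular, a fixed deadline $u$ has halving time at least $1/(2\gamma(u))$.*

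*Proof.* Since $0\preceq\mathbf L_k\preceq2\mathbf I$,
$$\|\mathbf x(k-1)\|^2-\|\mathbf x(k)\|^2\ge\tfrac12\,\mathbf x(k-1)^\top\mathbf L_k\,\mathbf x(k-1).\tag{12}$$
Let $K$ be the first iteration with $\|\mathbf x(K)\|\le1/2$.

For (a), put $\lambda=\lambda_2(\mathbb E\mathbf L_1)$. By (12) and Markov's inequality, $\mathbb P(K>k)\le4(1-\lambda/2)^k$. So $\mathbb EK\le8/\lambda$, and Wald's identity gives the claim.

For (b), we may assume $K<\infty$ almost surely, since otherwise the halving time is infinite. By Cauchy–Schwarz and the sum of (12) over $k$,
$$\frac12\le\mathbf f^\top(\mathbf x(0)-\mathbf x(K))=\frac12\sum_{k\le K}\mathbf f^\top\mathbf L_k\mathbf x(k-1)\le\frac1{\sqrt2}\Big(\sum_{k\le K}\mathbf f^\top\mathbf L_k\mathbf f\Big)^{1/2}.$$
The event $\{k\le K\}$ is determined before iteration $k$. Squaring and taking expectations therefore gives $\frac12\le a\,\mathbb E\sum_{k\le K}\theta(k)$. For a fixed deadline, take $\mathbf f$ to be an eigenvector for $\lambda_2$. $\square$
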